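\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tts}{C_\star}
\newcommand{\idr}{\pi_{\mathrm{info}}}
\newcommand{\V}{\mathcal{V}}

\title{Nearly Bayes Optimal Early Stopping\\ When the Task Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to stop, restart and resume runs of a randomized process when the distribution of a run is one of $m$ candidates and must be learned during the search. We give a polynomial-time restart policy whose expected time to success is within a factor $O(\log m)$ of the Bayes-optimal run-switching policy, with no assumption on the noise or on how far apart the candidates are. Before each run, it chooses the stopping rule that maximizes success probability plus information gained, per unit cost. We then show that this factor is essentially the best possible. Unless $k$-Clique has a randomized fixed-parameter algorithm, no polynomial-time policy achieves a factor $O(\log m/\log\log\cdots\log m)$, for any fixed number of logarithms. The same lower bound holds for the uniform decision tree problem with multiway tests.
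\end{abstract}

\section{Introduction}\label{sec:intro}

A common way to solve a hard search problem is to launch randomized runs until one of them succeeds. A run might train a model with randomly drawn hyperparameters, or execute a SAT solver with a fresh seed. It reports its progress as it goes, and much time can be saved by abandoning it at the right moment.

\citet{streeter2019} solved this problem for the case where the distribution of a run is known. Among all policies, including those that suspend and resume runs, it is optimal to repeat a single stopping rule, namely the one with the highest ratio of success probability to expected cost. In his experiments this policy was up to 13 times faster than random search. Much of the gain was lost when the distribution had to be estimated during the search. He left open how much of it could be recovered, and suggested transfer learning as one route.

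Here we consider the Bayesian form of that question. There are $m$ possible \emph{tasks}, each with its own distribution of runs. For example, we may have recorded accuracy curves on $m$ datasets. One task is drawn from a prior and hidden from us, and all of our runs come from it. A run is now useful in two ways: it may succeed, and it tells us which task we face. The Bayes-optimal policy balances the two perfectly, but its state consists of a posterior together with a pool of suspended runs. We ask how closely an efficient policy can approach it.

This paper makes two main contributions. First, we show that one change to the ratio rule is enough. If the mutual information between the run and the task is added to the numerator, the resulting restart policy is within a factor $40(1+\ln m)$ of optimal (Theorem~\ref{thm:upper}). Without this term the loss can be linear in $m$.

Second, we show that the logarithm is necessary, up to very slowly growing factors. Policies that never resume a run can lose $\Omega(\log m/\log\log m)$, whatever their computing power (Theorem~\ref{thm:resume}). Under a standard complexity assumption, efficient policies of any kind cannot improve on $\log m$ even by an iterated logarithm (Theorem~\ref{thm:hard}). The strongest earlier hardness result that we know to apply is a factor of $4-\epsilon$.

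\section{Related Work}

Optimal restarts for independent runs were studied by \citet{luby1993} and, with observations, by \citet{kautz2002} and \citet{streeter2019}. \citet{ruan2002} let the runs depend on a hidden run-time distribution and applied dynamic programming. For an ensemble of instances, \citet{streeter2007} gave a 4-approximation to the best schedule that ignores observations. Hyperband \citep{li2018} uses no prior, and \citet{hennig2026} bound the savings that a prior brings to Successive Halving. None of these gives an efficient approximation to the Bayes-optimal adaptive policy for an unknown task. For stopping a single sequence, where there is no choice of what to observe, \citet{amani2026} give a nearly polynomial approximation scheme.

If each task answers a list of tests deterministically, our problem becomes min-sum set cover with feedback. Logarithmic approximations are known for this and for related decision tree problems \citep{kosaraju1999,navidi2020,li2020}. \citet{chawla2023} relate it by approximation-preserving reductions to Pandora's box with correlations and to the uniform decision tree problem, which is NP-hard to approximate within $4-\epsilon$ \citep{chakaravarthy2011}. They describe a constant-factor approximation as a long-standing open problem. With noisy tests, the guarantees of \citet{chen2015}, \citet{gan2021} and \citet{chawla2023} depend on a separation between the hypotheses. Ours does not.

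Choosing actions by a ratio involving mutual information is the idea of information-directed sampling \citep{russo2018}. Our analysis compares the true process with a fixed reference model, as in lower bounds based on the decision-estimation coefficient \citep{foster2021,foster2023}. Those works, and \citet{price2023} for active learning, give bounds on regret or on worst-case sample complexity. We compete with the optimal policy for each given prior. Our hardness proof borrows three ideas from cryptography: random authentication tags \citep{wegman1981}, short proofs in the random oracle model \citep{micali2000}, and rationing a service by proofs of work \citep{dwork1992}.

\section{Theoretical Results}

We first define the problem, then present the policy and show how to compute it. The last two subsections contain the lower bounds. Throughout, $\ln$ is the natural logarithm, $\log$ has base 2, and information is measured in nats.

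\subsection{Problem Definition}

An instance consists of
\begin{itemize}
\item a finite rooted tree $\V$ of depth $T$, whose nodes are the possible observation sequences of a run;
\item for each task $\theta\in\{1,\dots,m\}$, a distribution over root-to-leaf paths, or \emph{curves}, where $P_\theta(v)$ denotes the probability that a curve passes through $v$; and
\item a prior $\mu$ over tasks.
\end{itemize}
Any sequence that ends in the success symbol $\star$ is a leaf, and every task produces $\star$ with positive probability. The instance is given explicitly, for example as $m$ lists of recorded curves.

A hidden task $\theta\sim\mu$ is drawn once. Given $\theta$, the runs follow independent curves from $P_\theta$. One \emph{step} has unit cost and reveals the next observation of one run. We write $\tts(\pi)$ for the number of steps that policy $\pi$ takes to observe $\star$. The case $m=1$ is the problem of \citet{streeter2019}.

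\subsubsection{Types of Policies}

\begin{definition}
A \textbf{run-switching policy} chooses, at each step, to start a new run or to extend any unfinished one. The choice may be randomized and may depend on everything observed so far. $\OPT$ is the infimum of $\E[\tts(\pi)]$ over such policies.
\end{definition}

\begin{definition}
A \textbf{restart policy} is a run-switching policy that never returns to a run after starting another.
\end{definition}

\begin{definition}
A \textbf{stopping rule} is a set $\tau$ of non-leaf nodes that contains the root and is closed under taking prefixes. A run under $\tau$ continues for as long as its observation sequence lies in $\tau$.
\end{definition}

A \emph{polynomial-time policy} is a possibly randomized algorithm that reads the instance and makes each decision in time polynomial in the size of the instance and the number of steps so far.

\subsection{Near-Optimal Policies}\label{sec:upper}

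A \emph{belief} is a distribution $\nu$ over tasks. Let $P_\nu(v)=\sum_\theta\nu(\theta)P_\theta(v)$. Let $P_\theta(\cdot\mid v)$ and $P_\nu(\cdot\mid v)$ be the corresponding distributions of the next observation, and define
\[
\iota_\nu(v)=\sum_\theta \nu(\theta)P_\theta(v)\,\KL\big(P_\theta(\cdot\mid v)\,\|\,P_\nu(\cdot\mid v)\big),
\]
where terms with $\nu(\theta)P_\theta(v)=0$ are zero. For a stopping rule $\tau$,
\begin{itemize}
\item $c_\nu(\tau)=\sum_{v\in\tau}P_\nu(v)$ is the expected length of a run;
\item $q_\nu(\tau)=\sum_{v\in\tau}P_\nu(v\star)$ is its probability of success; and
\item $I_\nu(\tau)=\sum_{v\in\tau}\iota_\nu(v)$ is, by the chain rule, the mutual information between the task and the observed run.
\end{itemize}
The quantity that governs the problem is
\[
\rho(\nu)=\max_\tau\ \frac{q_\nu(\tau)+I_\nu(\tau)}{c_\nu(\tau)}\ >\ 0 .
\]
Algorithm~\ref{alg} defines a restart policy $\idr$ that pursues this ratio greedily.

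\begin{algorithm}[h]
\caption{InformationDirectedRestarts}\label{alg}
\begin{algorithmic}
\STATE \textbf{Parameter:} $\epsilon\ge0$. Set $\nu\leftarrow\mu$.
\WHILE{$\star$ has not been observed}
\STATE Find a stopping rule $\tau$ with $(q_\nu(\tau)+I_\nu(\tau))/c_\nu(\tau)\ge\rho(\nu)/(1+\epsilon)$.
\STATE Perform a new run under $\tau$, and let $v$ be the node at which it stops.
\STATE Set $\nu(\theta)\leftarrow\nu(\theta)P_\theta(v)/P_\nu(v)$ for all $\theta$ simultaneously.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
On every instance,
\[
\E[\tts(\idr)]\le 40(1+\epsilon)(1+\ln m)\,\OPT .
\]
\end{theorem}

The factor does not depend on the length of the curves, the smallest prior probability, or the distances between tasks. For $m=1$ and $\epsilon=0$ the information term vanishes and $\idr$ is Streeter's optimal policy.

The proof has two stages. We first show that no policy starting from belief $\nu$ is likely to succeed in much less than $1/\rho(\nu)$ steps. We then use the fact that only $\ln m$ nats are available to be learned.

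For the first stage, fix a belief $\nu$, a number $t\ge 0$ and a run-switching policy $\pi$. Halt $\pi$ when it succeeds or after $\lfloor t\rfloor$ steps. Let $\P_\nu$ describe its execution when $\theta\sim\nu$. We compare this with a reference model $\Q$, in which the runs are drawn independently from the pooled distribution $P_\nu$, and $\theta\sim\nu$ is independent of all of them. (On histories that no single task can produce, extend $\pi$ arbitrarily.) Let $L(v)=P_\theta(v)/P_\nu(v)$, and let
\[
D=\E_\Q\Big[\sum_{\text{steps}}L(v)\,\KL\big(P_\theta(\cdot\mid v)\,\|\,P_\nu(\cdot\mid v)\big)\Big],
\]
where $v$ is the node from which the step is taken. The next lemma adapts Lemmas 2 and 3 of \citet{streeter2019}.

\begin{lemma}\label{lem:pooled}
$\Q[\pi\text{ succeeds}]+D\le\rho(\nu)\,t$.
\end{lemma}
\begin{proof}
For each non-leaf node with $P_\nu(v)>0$, let $x(v)P_\nu(v)$ be the expected number of steps taken from $v$ under $\Q$. If $v'$ is a child of $v$, the expected number of runs that arrive at $v'$ is $x(v)P_\nu(v')$, so $x(v')\le x(v)$. Hence $\tau_u=\{v:x(v)>u\}$ is a stopping rule whenever it is nonempty. It follows that
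\begin{align*}
\Q[\pi\text{ succeeds}]+D&=\sum_v x(v)\big(P_\nu(v\star)+\iota_\nu(v)\big)
=\int_0^\infty\big(q_\nu(\tau_u)+I_\nu(\tau_u)\big)\,du\\
&\le\rho(\nu)\int_0^\infty c_\nu(\tau_u)\,du=\rho(\nu)\sum_v x(v)P_\nu(v)\le\rho(\nu)\,t.\qedhere
\end{align*}
\end{proof}

Under the true model a policy can do much better than under $\Q$, because it can exploit what it learns. The following lemma shows that it takes time of order $1/\rho(\nu)$ for this to begin.

\begin{lemma}\label{lem:lower}
$\P_\nu[\tts(\pi)\le t]\le\sqrt{\rho(\nu)t}+5\rho(\nu)t$. In particular, $\P_\nu[\tts(\pi)>t]\ge\frac12$ if $\rho(\nu)t\le\frac1{20}$.
\end{lemma}
\begin{proof}
All expectations are under $\Q$. Let $L_j$ be the value of $L$ at the current node of run $j$, so that $L_j=1$ for runs not yet started. Define
\[
Y_j=\sqrt{L_j}-1,\qquad Z=\sum_jY_j,\qquad W=\sum_jY_j^2,\qquad \Lambda=\prod_jL_j .
\]
We evaluate these when $\pi$ halts. At that time $\Lambda$ is the likelihood ratio of $\P_\nu$ to $\Q$, for the task and the observations jointly.

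Let $\phi(y)=y\ln y-y+1$. From $\ln y\ge2(1-1/\sqrt y)$ we get $\phi(y)\ge(\sqrt y-1)^2$. Consider a step from $v$ to a random child $v'$, and write $\kappa=L(v)\KL(P_\theta(\cdot\mid v)\|P_\nu(\cdot\mid v))$. Conditioned on $\theta$ and the past,
\begin{equation}\label{eq:step}
\E[L(v')]=L(v),\qquad \E[\phi(L(v'))]=\phi(L(v))+\kappa,\qquad \E\Big[\big(\sqrt{L(v')}-\sqrt{L(v)}\big)^2\Big]\le\kappa .
\end{equation}
The inequality follows by applying $(\sqrt y-1)^2\le\phi(y)$ to $y=L(v')/L(v)$. If $L(v)=0$, all three statements are trivial.

Summing the second identity over steps gives $\E[W]\le\E[\sum_j\phi(L_j)]=D$. Because the square root is concave, $Z$ evolves as a supermartingale. Write $Z=M-A$, where $M$ is a martingale, $A$ is nondecreasing and predictable, and both start at zero. The inequality in \eqref{eq:step} gives $\E[M^2]\le D$. Since $W=\sum_j(L_j-1)-2Z$ and the sum has mean zero, $\E[A]=-\E[Z]=\E[W]/2\le D/2$. The negative part of $Z$ therefore satisfies
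\[
\E[Z^-]\le\tfrac12\E|M|+\E[A]\le\tfrac12(\sqrt D+D).
\]

We claim that $(1-\Lambda)^+\le2Z^-+4W$. This is clear if $W\ge\frac14$. Otherwise $|Y_j|\le\frac12$ for all $j$, so $\ln(1+Y_j)\ge Y_j-Y_j^2$, and $1-\Lambda\le-\ln\Lambda\le-2Z+2W$. Thus $\E[(1-\Lambda)^+]\le\sqrt D+5D$.

Finally, let $F$ be the event that $\pi$ halts without success. Then
\[
\P_\nu[F]=\E[\Lambda\mathbf 1_F]\ge\Q[F]-\sqrt D-5D ,
\]
and Lemma~\ref{lem:pooled} gives the stated bound. For the last claim, $\sqrt{1/20}+5/20<\frac12$.
\end{proof}

The belief changes as $\idr$ proceeds, and may move toward harder tasks. Number the runs of $\idr$ from zero. Let $\nu_i$ be the belief before run $i$, let $\ell\le\infty$ be the number of runs performed, and let $R=\sup_{i<\ell}1/\rho(\nu_i)$.

\begin{lemma}\label{lem:max}
For every run-switching policy $\pi$ and every $t\ge0$, $\ \P[R>20t]\le2\,\P[\tts(\pi)>t]$.
\end{lemma}
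\begin{proof}
Let $F_\theta$ be the probability that a fresh execution of $\pi$ on task $\theta$ takes more than $t$ steps. The sequence $\sum_\theta\nu_i(\theta)F_\theta$, frozen after the last run, is a nonnegative martingale with mean $\P[\tts(\pi)>t]$. By Lemma~\ref{lem:lower}, it is at least $\frac12$ whenever $1/\rho(\nu_i)>20t$. The maximal inequality for nonnegative martingales completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Integrating Lemma~\ref{lem:max} over $t$ and taking the infimum over $\pi$ gives $\E[R]\le40\,\OPT$.

For $i<\ell$, let $\tau_i$ be the rule used in run $i$, and let $a_i=q_{\nu_i}(\tau_i)+I_{\nu_i}(\tau_i)$. At most one run succeeds, and $I_{\nu_i}(\tau_i)$ is the expected decrease in the entropy of the belief during run $i$. So, conditioned on the history before any run $j$, the expectation of $\sum_{j\le i<\ell}a_i$ is at most $1+\ln m$.

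Let $R_i=\max_{j\le i}1/\rho(\nu_j)$ and $R_{-1}=0$. The conditional expected length of run $i$ is at most $(1+\epsilon)a_iR_i$. Since $R_j$ is determined before run $j$,
\[
\frac{\E[\tts(\idr)]}{1+\epsilon}\le\E\Big[\sum_{i<\ell}a_iR_i\Big]
=\E\Big[\sum_{j<\ell}(R_j-R_{j-1})\sum_{j\le i<\ell}a_i\Big]\le(1+\ln m)\,\E[R].\qedhere
\]
\end{proof}

\subsubsection{Infinitely Many Tasks}

Lemmas~\ref{lem:pooled}--\ref{lem:max} hold for an arbitrary prior over distributions on $\V$, with integrals over $\theta$ in place of sums. This yields a deadline guarantee for general hierarchical models. Let $J_B$ be the mutual information between the task and $B$ complete curves.

\begin{corollary}
For any prior, any run-switching policy $\pi$, any $t\ge 0$ and any integer $B\ge1$,
\[
\P[\tts(\idr)>B]\le2\,\P[\tts(\pi)>t]+\frac{20(1+\epsilon)(1+J_B)\,t}{B}.
\]
\end{corollary}
\begin{proof}
By the chain rule and data processing, $\E[\sum_{i<\min(\ell,B)}a_i]\le1+J_B$. So the runs $i<\min(\ell,B)$ with $R_i\le20t$ have expected total length at most $20(1+\epsilon)(1+J_B)t$. If $R\le20t$ and $\tts(\idr)>B$, this total is at least $B$. Apply Markov's inequality and Lemma~\ref{lem:max}.
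\end{proof}

For regular parametric families, $J_B$ grows like half the number of parameters times $\ln B$ \citep{clarke1994}.

\subsection{Computing a Near-Optimal Policy}

The numerator and denominator of $\rho(\nu)$ are both sums over the nodes of $\tau$, so the binary search of \citet{streeter2019} applies with new node weights.

\begin{lemma}
For $0<\epsilon\le\frac12$, each iteration of Algorithm~\ref{alg} takes $O(|\V|(m+\log(T/\epsilon)))$ arithmetic operations and evaluations of $\ln$.
\end{lemma}
\begin{proof}
All values $P_\nu(v)$ and $\iota_\nu(v)$ can be computed in time $O(m|\V|)$. Given a guess $r$, compute from the leaves upward
\[
\Delta(v)=P_\nu(v\star)+\iota_\nu(v)-rP_\nu(v)+\sum_{\text{non-leaf children }v'}\max\{0,\Delta(v')\}.
\]
At the root this equals $\max_\tau\{q_\nu(\tau)+I_\nu(\tau)-rc_\nu(\tau)\}$. So in time $O(|\V|)$ we either find a rule with ratio at least $r$ or learn that $\rho(\nu)<r$. Let $G$ be the value of $q_\nu+I_\nu$ for the rule that never stops early. That rule has ratio at least $G/T$, and $\rho(\nu)\le G$. Hence $O(\log(T/\epsilon))$ bisections suffice.
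\end{proof}

Each $\iota_\nu(v)$ is a nonnegative combination of values of $\phi$, and is needed only to small relative error. Thus $\idr$ also runs in polynomial time when bit operations are counted.

\subsection{Relationship to the Single-Task Policy}

For a single task, the optimal policy ignores information and never resumes a run. We now measure what each of these habits costs when the task is unknown. The following instances are used here and in \S\ref{sec:hard}.

\begin{definition}
In a \textbf{test instance} there are $N$ tests, each task $\theta$ gives a fixed answer $\theta(x)$ to each test $x$, and the prior is uniform. A curve consists of a uniformly random test $x$, called its \emph{key}, then $N-1$ blanks, then $\theta(x)$.
\end{definition}

A \emph{strategy} is a deterministic procedure that adaptively chooses tests and sees their answers. It succeeds when it receives the answer $\star$.

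\begin{lemma}\label{lem:tests}
In a test instance:
\begin{enumerate}
\item[(a)] if some strategy succeeds within $K$ tests on every task, then $\OPT\le2KN$;
\item[(b)] if every strategy with $K$ tests fails on at least a fraction $\beta$ of the tasks, then every run-switching policy has $\P[\tts(\pi)>KN]\ge\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) To perform test $x$, start runs until the key $x$ appears, then finish that run. The expected cost is $2N$.
(b) Fix the keys of all runs and the policy's random choices, which are independent of $\theta$. In $KN$ steps the policy finishes at most $K$ runs, so it acts as a strategy with at most $K$ tests.
\end{proof}

Consider tests $0,1,\dots,m$. Test 0 returns $\theta$, and test $i\ge1$ returns $\star$ if $i=\theta$ and $\bot$ otherwise. Then $\OPT\le4N$. A rule that maximizes $q_\nu/c_\nu$, for any belief $\nu$, never continues a run with key 0. A policy that uses only such rules must finish at least $(m+1)/2$ runs on average, and so loses a factor of at least $m/8$. This applies whether $\nu$ is the prior, the posterior, or a single task sampled from the posterior.

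The cost of never resuming is at most logarithmic, by Theorem~\ref{thm:upper}. That bound is nearly attained.

\begin{theorem}\label{thm:resume}
For infinitely many $m$, there is an instance with $m$ tasks on which every restart policy has expected time $\Omega(\log m/\log\log m)\cdot\OPT$.
\end{theorem}
\begin{proof}
Let $h$ be a large integer, $w=2\lceil5\log h\rceil$ and $N=(h+1)2^w$. A task is a uniformly random tuple $(y_1,\dots,y_h)$ of vectors in $\mathbb F_2^w$, and $y_0=0$. Thus $m=2^{wh}$ and $h=\Theta(\log m/\log\log m)$. A curve starts with a uniform key $(i,y)\in\{0,\dots,h\}\times\mathbb F_2^w$, continues with blanks, and gives its answer $2^w$ steps after the key. The answer is $\bot$ if $y\ne y_i$. If $y=y_i$ and $i<h$, it is the equation $(a,\langle a,y_{i+1}\rangle)$ for a fresh uniform $a\in\mathbb F_2^w$. If $y=y_i$ and $i=h$, it is $\star$.

A run-switching policy can start $4wN$ runs and then, for $i=0,\dots,h$, finish $2w$ runs with key $(i,y_i)$. This costs at most $6wN$. By a Chernoff bound, a given key appears fewer than $2w$ times with probability at most $e^{-w/2}$. Also, $2w$ random equations fail to determine $y_{i+1}$ with probability at most $2^{-w}$. So on every task the attempt succeeds with probability at least $\frac12$, and repeating it gives $\OPT\le12wN$.

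Now run a restart policy for $B=hwN/8$ steps. It finishes $O(h^2\log h)$ runs. Say that stage 0 is always \emph{open}, and that stage $i\ge1$ is open once $w/2$ equations for $y_i$ have been seen. Call a finished run \emph{lucky} if its key is $(i,y_i)$ and stage $i$ is not open. Before the first lucky run, the posterior of $y_i$ at a stage that is not open is uniform on an affine space of size at least $2^{w/2}\ge h^5$, with $O(h^2\log h)$ points removed. So a lucky run occurs with probability $o(1)$.

Without a lucky run, the stages open in order. Success then requires $hw/2$ runs whose key is $(i,y_i)$, where $i$ is the highest open stage when the run finishes. For a restart policy, this is also the highest open stage when the run starts. A new run has that key with probability $1/N$, so the expected number of such runs is at most $hw/8$. By Markov's inequality, the policy succeeds within $B$ steps with probability at most $\frac14+o(1)$. Its expected time is therefore at least $B/2\ge(h/192)\OPT$.
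\end{proof}

\subsection{Hardness of Approximation}\label{sec:hard}

In the multicolored $k$-Clique problem we are given a graph on $n$ vertices, partitioned into independent sets $V_1,\dots,V_k$ with $k\ge2$, and must decide whether it has a clique of size $k$. The problem is W[1]-complete \citep{fellows2009}. We use the following standard assumption, which is implied by the randomized Exponential Time Hypothesis \citep{chen2006}.
\begin{quote}
\textbf{(H)} No bounded-error randomized algorithm solves multicolored $k$-Clique in time $F(k)\,n^{O(1)}$, for any computable $F$.
\end{quote}
Write $\log^{(d)}$ for the logarithm iterated $d$ times.

\begin{theorem}\label{thm:hard}
Assume (H), and fix any integer $d\ge1$. No polynomial-time policy has
\[
\E[\tts(\pi)]=O\Big(\frac{\log m}{\log^{(d)}m}\Big)\cdot\OPT
\]
on all instances. This remains true for test instances whose size is polynomial in $m$.
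\end{theorem}

In the proof, a task acts as a verifier. When shown an edge, it returns short random fingerprints of the two endpoints and a tag that authenticates them. It returns $\star$ when shown authenticated fingerprints that form a clique. If the graph has a clique, this takes few tests. If it has none, a strategy must find a collision or forge a tag.

The difficulty is that the verifier has only $\log m$ random bits. To withstand $K$ tests its answers need about $\log K$ bits each, which alone would give a gap of only $\log m/\log\log m$. We therefore ration the long answers. Each is released only in exchange for a separate proof of the same clique, made with exponentially shorter fingerprints, and the answers in that proof are rationed in turn. A strategy that knows a clique pays little for this. When there is no clique, every strategy is held to about $\log^{(d)}K$ bits per test.

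\subsubsection{The Construction}

Fix a graph and an integer $K\ge1$. Let
\[
r_0=400K^2,\qquad r_{j+1}=\lceil\log r_j\rceil^2 .
\]
Then $36\le r_j\le r_0$ for all $j$. A \emph{session} is a string $s$ of at most $d-1$ edges, and its \emph{depth} is its length. A \emph{random task} consists of two uniformly random functions for each session $s$, all independent. If $s$ has depth $j$, they are
\[
f_s:V_1\cup\dots\cup V_k\to[r_j],\qquad g_s:\{(a,b):1\le a<b\le k\}\times[r_j]^2\to[r_j].
\]
We call the values of $f_s$ \emph{fingerprints} and the values of $g_s$ \emph{tags}. For an edge $e=uv$ with $u\in V_a$, $v\in V_b$ and $a<b$, the \emph{receipt} for $e$ in session $s$ is
\[
\big(f_s(u),\ f_s(v),\ g_s(a,b,f_s(u),f_s(v))\big).
\]
A \emph{certificate} for $s$ is a tuple $z$ of elements of $[r_j]$, with entries $z_a$ for $a\le k$ and $z_{ab}$ for $a<b$. It is \emph{valid} if $z_{ab}=g_s(a,b,z_a,z_b)$ for all $a<b$.

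A test is a pair $(s,z)$, where $s$ is a string of at most $d$ edges and $z$ is a certificate for $s$. If $s$ has length $d$, then $z$ is empty and counts as valid. The answer to the test is
\begin{itemize}
\item $\bot$, if $z$ is not valid;
\item $\star$, if $z$ is valid and $s$ is empty;
\item the receipt for $e$ in session $s'$, if $z$ is valid and $s=s'e$.
\end{itemize}
There are $N\le(d+1)n^{2d}r_0^{k^2}$ tests, and every task answers $\star$ to some of them.

\begin{lemma}\label{lem:yes}
If the graph has a $k$-clique, some strategy succeeds on every task within $k^{2d}$ tests.
\end{lemma}
\begin{proof}
We describe recursively how to make a valid test at a string $s$. If $s$ has length $d$, nothing is needed. Otherwise, make a valid test at $se$ for each edge $e$ of the clique. The answers are the receipts for these edges in session $s$, and together they form a valid certificate for $s$. Starting from the empty string, this uses $\sum_{j=0}^d\binom k2^j\le k^{2d}$ tests.
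\end{proof}

A \emph{transcript} is a sequence of tests with their answers. Its \emph{weight} is the probability that a random task gives those answers. Define
\[
\lambda=15d+3\lceil\log r_{d-1}\rceil,\qquad p=2^{-8K\lambda-3}.
\]

\begin{lemma}\label{lem:no}
Suppose the graph has no $k$-clique. Run any strategy with $K$ tests on a random task. With probability at least $\frac12$, the transcript contains no $\star$ and has weight at least $p$.
\end{lemma}
\begin{proof}
A test \emph{accesses} a session when it checks a certificate for that session or obtains a receipt in it. Each test accesses at most one session of each depth. We expose the random task gradually. Every session starts \emph{intact}. When a session is declared \emph{broken}, both of its functions are exposed in full.

Consider the $t$th access to an intact session $s$ of depth $j$, and write $r=r_j$. If $t>\sqrt r$, declare $s$ broken. Otherwise proceed as follows.
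\begin{itemize}
\item \emph{A receipt is issued.} Expose the two fingerprints. If two distinct vertices now have equal exposed fingerprints, declare $s$ broken. Then expose the tag. New fingerprints are uniform and independent of everything exposed before, so $s$ breaks with conditional probability at most $4t/r\le4/\sqrt r$.
\item \emph{A certificate $z$ is checked, and some tag $g_s(a,b,z_a,z_b)$ is unexposed.} For the first such tag, expose only whether it equals $z_{ab}$. If it does, declare $s$ broken. If not, $z$ is invalid. Earlier accesses have excluded fewer than $t$ values of this tag, and it is uniform over the rest. So $s$ breaks with conditional probability at most $1/(r-\sqrt r)\le4/\sqrt r$.
\item \emph{A certificate $z$ is checked, and all the tags $g_s(a,b,z_a,z_b)$ are exposed.} This cannot happen. Each of these tags would have come from the receipt for an edge between $V_a$ and $V_b$ with fingerprints $z_a$ and $z_b$. Exposed fingerprints in an intact session are distinct, so these edges would form a $k$-clique.
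\end{itemize}
The exposed information determines every answer, and a certificate is accepted only if its session is broken. There are at most $K$ accesses at depth $j$, so at most $K/\sqrt{r_j}$ sessions of that depth are broken by the rule $t>\sqrt r$. Hence the number $X_j$ of broken sessions of depth $j$ satisfies
\begin{equation}\label{eq:broken}
\E[X_j]\le5K/\sqrt{r_j}.
\end{equation}
Taking $j=0$ shows that the strategy receives $\star$ with probability at most $\frac14$.

Next we encode the transcript. For each test, write one bit to say whether its certificate was valid. The first time that a receipt for a given edge is issued in a given session, of depth $j$ say, also write that receipt, using $3\lceil\log r_j\rceil$ bits. Because the strategy is deterministic, this is a prefix-free code for its transcripts.

For $j\le d-2$, a receipt for $e$ in a session $s$ of depth $j$ is issued only if session $se$ is broken. So at most $X_{j+1}$ receipts of depth $j$ are written. By \eqref{eq:broken} and the identity $\sqrt{r_{j+1}}=\lceil\log r_j\rceil$, the expected length of the codeword is at most
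\[
K+15K(d-1)+3K\lceil\log r_{d-1}\rceil\le K\lambda .
\]
The length exceeds $8K\lambda$ with probability at most $\frac18$. There are at most $2^{8K\lambda}$ codewords of length at most $8K\lambda$, so those among them whose transcripts have weight below $p$ have total probability at most $\frac18$. The three bad events together have probability at most $\frac12$.
\end{proof}

\subsubsection{Reducing the Number of Tasks}

Lemma~\ref{lem:no} involves only transcripts of weight at least $p$. We can therefore replace the random task by a small sample, in the manner of \citet{newman1991}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose such a policy exists. We use it to solve multicolored $k$-Clique. Implied constants may depend on $d$ and on the policy, but not on $k$. We may assume that $n$ exceeds any chosen computable function of $k$, since smaller graphs can be searched exhaustively. Set
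\[
K=\Big\lfloor\frac{\log n}{\log^{(d+1)}n}\Big\rfloor,\qquad m=p^{-2}.
\]
By induction, $\lceil\log r_j\rceil=\Theta(\log^{(j+1)}K)$. So $\lambda=\Theta(\log^{(d+1)}n)$ and $K\lambda=\Theta(\log n)$. Both $1/p$ and $m$ are therefore $n^{\Theta(1)}$. Since $r_0=O(\log^2n)$ and $n$ is large, $N\le n^{2d+1}$. Draw $m$ independent random tasks and form the test instance with these tasks. This takes time $n^{O(1)}$.

\emph{Suppose the graph has a $k$-clique.} By Lemmas~\ref{lem:tests}(a) and~\ref{lem:yes}, $\OPT\le2k^{2d}N$. The approximation factor of the policy is $O(\log n/\log^{(d)}n)=o(K)$. By Markov's inequality, for $n$ large in terms of $k$, the policy needs more than $KN$ steps with probability at most $\frac1{10}$.

\emph{Suppose it has none.} Fix a transcript of length at most $K$ and weight $\omega\ge p$. By a Chernoff bound, the probability that fewer than $m\omega/2$ of the sampled tasks agree with it is at most $e^{-mp/8}=\exp(-n^{\Omega(1)})$. There are at most $(K+1)(N(r_0^3+2))^K=\exp(O(\log^2n))$ transcripts of length at most $K$. So with probability $1-o(1)$,
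\begin{equation}\label{eq:sample}
\text{every such transcript of weight }\omega\ge p\text{ agrees with at least }m\omega/2\text{ sampled tasks.}
\end{equation}
The transcripts of a single strategy are mutually exclusive. When \eqref{eq:sample} holds, Lemma~\ref{lem:no} thus shows that \emph{every} strategy with $K$ tests, even one designed for the sample, fails on at least a quarter of the sampled tasks. By Lemma~\ref{lem:tests}(b), the policy needs more than $KN$ steps with overall probability at least $\frac14-o(1)\ge\frac15$.

We can simulate $KN$ steps of the policy in time $n^{O(1)}$. A constant number of independent repetitions distinguishes $\frac1{10}$ from $\frac15$, which contradicts (H).
\end{proof}

The same instances apply to the uniform decision tree problem. There one is given a table of the answers of $m$ hypotheses to a set of tests, and seeks a strategy that identifies the hypothesis using the smallest average number of tests.

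\begin{corollary}
Assume (H). For every fixed $d\ge1$, the uniform decision tree problem with multiway tests has no polynomial-time $O(\log m/\log^{(d)}m)$-approximation. In particular, it has no constant-factor approximation.
\end{corollary}
\begin{proof}
Use the sampled tasks as hypotheses, and replace the answer $\star$ by the index of the task. If the graph has a $k$-clique, $k^{2d}$ tests identify every task. Suppose it has none and \eqref{eq:sample} holds. Truncate any decision tree at depth $K$, and extend it arbitrarily to a strategy that makes $K$ tests on every possible task. At least a quarter of the sampled tasks produce a transcript that reveals no index and has weight at least $p$. Each such transcript is shared by at least $mp/2\ge2$ tasks, so those tasks have not been identified. The average depth is thus at least $K/4$. An approximation factor of $o(K)$ distinguishes the two cases.
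\end{proof}

\section{Conclusions}

We have determined, up to an iterated logarithm, how well Bayes-optimal early stopping can be approximated in polynomial time when the task must be learned during the search. In summary:
\begin{itemize}
\item The benefit-to-cost rule extends to an unknown task once information is counted as a benefit. The resulting policy is within $O(\log m)$ of optimal and keeps only one run in memory.
\item Resuming runs, which is useless for a known task, becomes useful for an unknown one. Its worst-case value lies between $\Omega(\log m/\log\log m)$ and $O(\log m)$.
\item Under (H), no efficient form of lookahead improves substantially on the greedy policy in the worst case.
\end{itemize}
Our results leave open whether some polynomial-time policy achieves a factor $o(\log m)$. They also assume that the prior over tasks is correct, and we have not evaluated the policy experimentally.

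\begin{thebibliography}{99}\small

\bibitem[AmaniHamedani et~al.(2026)]{amani2026}
A.~AmaniHamedani, A.~Aouad, S.~I\c{s}{\i}k, T.~Kesselheim, and A.~Saberi. Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829, 2026.

\bibitem[Chakaravarthy et~al.(2011)]{chakaravarthy2011}
V.~Chakaravarthy, V.~Pandit, S.~Roy, P.~Awasthi, and M.~Mohania. Decision trees for entity identification: Approximation algorithms and hardness results. \emph{ACM Transactions on Algorithms}, 7(2), 2011.

\bibitem[Chawla et~al.(2023)]{chawla2023}
S.~Chawla, E.~Gergatsouli, J.~McMahan, and C.~Tzamos. Approximating Pandora's box with correlations. In \emph{APPROX}, 2023.

\bibitem[Chen et~al.(2006)]{chen2006}
J.~Chen, X.~Huang, I.~Kanj, and G.~Xia. Strong computational lower bounds via parameterized complexity. \emph{Journal of Computer and System Sciences}, 72(8), 2006.

\bibitem[Chen et~al.(2015)]{chen2015}
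Y.~Chen, S.~H. Hassani, A.~Karbasi, and A.~Krause. Sequential information maximization: When is greedy near-optimal? In \emph{COLT}, 2015.

\bibitem[Clarke and Barron(1994)]{clarke1994}
B.~Clarke and A.~Barron. Jeffreys' prior is asymptotically least favorable under entropy risk. \emph{Journal of Statistical Planning and Inference}, 41(1), 1994.

\bibitem[Dwork and Naor(1992)]{dwork1992}
C.~Dwork and M.~Naor. Pricing via processing or combatting junk mail. In \emph{CRYPTO}, 1992.

\bibitem[Fellows et~al.(2009)]{fellows2009}
M.~Fellows, D.~Hermelin, F.~Rosamond, and S.~Vialette. On the parameterized complexity of multiple-interval graph problems. \emph{Theoretical Computer Science}, 410(1), 2009.

\bibitem[Foster et~al.(2021)]{foster2021}
D.~Foster, S.~Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

\bibitem[Foster et~al.(2023)]{foster2023}
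D.~Foster, N.~Golowich, and Y.~Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. In \emph{COLT}, 2023.

\bibitem[Gan et~al.(2021)]{gan2021}
K.~Gan, S.~Jia, and A.~Li. Greedy approximation algorithms for active sequential hypothesis testing. In \emph{NeurIPS}, 2021.

\bibitem[Hennig et~al.(2026)]{hennig2026}
L.~Hennig, J.~Brandt, L.~Fehring, B.~Hammer, M.~Lindauer, and M.~Wever. Provably reduced sample cost in prior-guided hyperparameter optimization. arXiv:2606.04866, 2026.

\bibitem[Kautz et~al.(2002)]{kautz2002}
H.~Kautz, E.~Horvitz, Y.~Ruan, C.~Gomes, and B.~Selman. Dynamic restart policies. In \emph{AAAI}, 2002.

\bibitem[Kosaraju et~al.(1999)]{kosaraju1999}
S.~R. Kosaraju, T.~Przytycka, and R.~Borgstrom. On an optimal split tree problem. In \emph{WADS}, 1999.

\bibitem[Li et~al.(2018)]{li2018}
L.~Li, K.~Jamieson, G.~DeSalvo, A.~Rostamizadeh, and A.~Talwalkar. Hyperband: A novel bandit-based approach to hyperparameter optimization. \emph{Journal of Machine Learning Research}, 18, 2018.

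\bibitem[Li et~al.(2020)]{li2020}
R.~Li, P.~Liang, and S.~Mussmann. A tight analysis of greedy yields subexponential time approximation for uniform decision tree. In \emph{SODA}, 2020.

\bibitem[Luby et~al.(1993)]{luby1993}
M.~Luby, A.~Sinclair, and D.~Zuckerman. Optimal speedup of Las Vegas algorithms. \emph{Information Processing Letters}, 47(4), 1993.

\bibitem[Micali(2000)]{micali2000}
S.~Micali. Computationally sound proofs. \emph{SIAM Journal on Computing}, 30(4), 2000.

\bibitem[Navidi et~al.(2020)]{navidi2020}
F.~Navidi, P.~Kambadur, and V.~Nagarajan. Adaptive submodular ranking and routing. \emph{Operations Research}, 68(3), 2020.

\bibitem[Newman(1991)]{newman1991}
I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Information Processing Letters}, 39(2), 1991.

\bibitem[Price and Zhou(2023)]{price2023}
E.~Price and Y.~Zhou. A competitive algorithm for agnostic active learning. In \emph{NeurIPS}, 2023.

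\bibitem[Ruan et~al.(2002)]{ruan2002}
Y.~Ruan, E.~Horvitz, and H.~Kautz. Restart policies with dependence among runs: A dynamic programming approach. In \emph{CP}, 2002.

\bibitem[Russo and Van~Roy(2018)]{russo2018}
D.~Russo and B.~Van~Roy. Learning to optimize via information-directed sampling. \emph{Operations Research}, 66(1), 2018.

\bibitem[Streeter(2019)]{streeter2019}
M.~Streeter. Bayes optimal early stopping policies for black-box optimization. arXiv:1902.08285, 2019.

\bibitem[Streeter et~al.(2007)]{streeter2007}
M.~Streeter, D.~Golovin, and S.~Smith. Restart schedules for ensembles of problem instances. In \emph{AAAI}, 2007.

\bibitem[Wegman and Carter(1981)]{wegman1981}
M.~Wegman and J.~L. Carter. New hash functions and their use in authentication and set equality. \emph{Journal of Computer and System Sciences}, 22(3), 1981.

\end{thebibliography}
\end{document}
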